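# Sparse Signal Reconstruction Is Hard at Minimum Sparse Subspace Quotient 1/18, Assuming Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**—Qiu and Dogandžić proved that ECME thresholding recovers every $r$-sparse signal from noiseless measurements if the *minimum $2r$-sparse subspace quotient (SSQ)* of the sensing matrix exceeds $1/2$. Known restricted isometry bounds lower this constant to $3-2\sqrt2\approx0.172$ for basis pursuit, and any positive value makes the signal unique. We prove that, under the randomized exponential time hypothesis (ETH), no polynomial-time algorithm succeeds for all matrices whose minimum $2r$-SSQ is at least $1/18$. More generally, for every fixed integer $K\ge2$, the same holds when the minimum $Kr$-SSQ is at least $1/(15K-12)$. Under this hypothesis, the SSQ condition of basis pursuit is therefore optimal within a factor of $3.75$ at every such order, and within $3.1$ at order $2r$. This worst-case lower bound holds for nonnegative integer signals, even if a relative error of $0.9$ is allowed. The proof hides a satisfying assignment in a subspace over a finite field. An uncertainty principle then shows that about half of the energy of every competing direction, or more, is measured as nearly Gaussian noise.

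**Index Terms**—Computational lower bounds, exponential time hypothesis, sparse signal reconstruction, sparse subspace quotient, uncertainty principle.

## I. Introduction

The basic task of noiseless compressive sampling is to recover an $r$-sparse vector $\boldsymbol s^\diamond\in\mathbb R^m$ from $\boldsymbol y=H\boldsymbol s^\diamond$, where $H$ is a known $N\times m$ matrix of rank $N$. This task is NP-hard in general [2], so reconstruction guarantees impose conditions on $H$. Qiu and Dogandžić [1] based theirs on the *minimum $k$-sparse subspace quotient*

$$\rho_{k,\min}(H)=\min_{0<\|\boldsymbol s\|_{\ell_0}\le k}\frac{\boldsymbol s^TH^T(HH^T)^{-1}H\boldsymbol s}{\boldsymbol s^T\boldsymbol s}.\tag{1.1}$$

Like the reconstruction problem itself, this quantity is unchanged by invertible row operations. Three of its values are known to be significant:

- if $\rho_{2r,\min}(H)>1/2$, the expectation-conditional maximization either (ECME) iteration converges to $\boldsymbol s^\diamond$ [1, Theorem 3], see also [3];
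- if $\rho_{2r,\min}(H)>3-2\sqrt2$, basis pursuit returns $\boldsymbol s^\diamond$, by a theorem of Cai and Zhang [4] (see Lemma 1);
- if $\rho_{2r,\min}(H)>0$, then $\boldsymbol s^\diamond$ is the only $r$-sparse solution [1].

We ask how far the constant $1/2$ can be lowered if ECME may be replaced by any efficient method. In particular, does every fixed positive constant admit a polynomial-time algorithm?

Earlier lower bounds address different questions. The inapproximability result in [5] makes no promise about conditioning. The bounds in [6] and [7] rely on ill-conditioned designs. The closest work that we know is by Lin, Mirrokni, and Woodruff [8]. Under a small-set expansion hypothesis, they show that sparse least squares cannot be solved efficiently with output sparsity $O(r\kappa^{1-\gamma})$, where $\kappa$ is the restricted condition number and $\gamma>0$ is fixed. That result concerns general right-hand sides and growth in $\kappa$; it does not give a numerical threshold for consistent systems.

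It is also hard to certify restricted isometry [9], to approximate the sparsest vector in a subspace [10], and to approximate subspace distortion [11]. There, the difficulty lies in deciding whether a matrix or subspace is good. We need instances in which the matrix *is* good and the signal still cannot be found.

We make three contributions.

***1. An explicit computational limit.*** Assuming randomized ETH, no polynomial-time algorithm reconstructs all $r$-sparse signals under the promise $\rho_{2r,\min}(H)\ge1/18$. The constant in [1] therefore cannot be improved by more than a factor of nine.

***2. All integer orders, and approximate reconstruction.*** Under the same hypothesis, for each fixed integer $K\ge2$, we locate the polynomial-time threshold for $\rho_{Kr,\min}(H)$ within a factor of $3.75$. The lower bound also excludes estimates with relative error $0.9$.

***3. An uncertainty principle with a single exception.*** Indicators of subgroups attain equality in the Donoho–Stark uncertainty principle [12]. From a uniquely satisfiable formula, we construct a function space that contains a subspace indicator encoding the satisfying assignment. Functions in this space that are orthogonal to the indicator cannot be comparably concentrated in both the original and Fourier domains.

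Section II states the main result. Section III encodes a formula as a function space, and Section IV presents the uncertainty principle. Section V constructs the sensing matrix and bounds its minimum SSQ. Section VI concludes, and the appendices contain the proofs.

### A. Notation and Terminology

We write:

- $\mathcal T_k(\boldsymbol v)$ for $\boldsymbol v$ with all but $k$ largest-magnitude entries set to zero;
- $|S|$ and $1_S$ for the size and the indicator function of a set $S$;
- $\mathbb F$ for the field of $q$ elements, where $q$ is an odd prime;
- $\langle z,\zeta\rangle$ for the standard bilinear form over $\mathbb F$, and $L^\perp$ for the annihilator of a subspace $L$;
- $jC$ for the sumset $C+\dots+C$ with $j$ terms.

A *cone* is a subset of an $\mathbb F$-vector space that is closed under multiplication by nonzero scalars. As in [1], a matrix is *proper* if its rows are linearly independent. Inputs to algorithms are rational, and running time is measured in their bit length.

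## II. The Reconstruction Problem and Its Computational Limit

**Definition 1.** ***The problem $\mathrm{REC}(K,\rho)$.*** The input is a proper matrix $H$, a vector $\boldsymbol y$, and an integer $r$. It is promised that $\rho_{Kr,\min}(H)\ge\rho$ and that $\boldsymbol y=H\boldsymbol s^\diamond$ for an $r$-sparse $\boldsymbol s^\diamond$. An algorithm *solves* the problem if, on every such input, it returns with probability at least $2/3$ a vector $\widehat{\boldsymbol s}$ satisfying

$$\|\widehat{\boldsymbol s}-\boldsymbol s^\diamond\|_{\ell_2}\le0.9\,\|\boldsymbol s^\diamond\|_{\ell_2}.\tag{2.1}$$

The estimate need not be sparse. Throughout, $K\ge2$ is a fixed integer, and

$$\underline\rho_K=\frac1{15K-12},\qquad\overline\rho_K=\big(\sqrt K-\sqrt{K-1}\big)^2.\tag{2.2}$$

The next lemma collects standard facts. Part (a) identifies the minimum SSQ with the $\ell_2$ null space property of [15].

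**Lemma 1.** Let $H$ be a proper $N\times m$ matrix with $N<m$.

(a) For $1\le k\le m$,

$$\rho_{k,\min}(H)=\min_{\boldsymbol v\in\ker H\setminus\{0\}}\frac{\|\boldsymbol v-\mathcal T_k(\boldsymbol v)\|_{\ell_2}^2}{\|\boldsymbol v\|_{\ell_2}^2}\le\frac Nm.\tag{2.3}$$

(b) If $\rho_{Kr,\min}(H)>\overline\rho_K$, basis pursuit recovers every $r$-sparse signal exactly.

*Proof:* See Appendix A. ∎

Our lower bound assumes *randomized ETH*: for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.

**Theorem 1.** ***Hardness at a Constant Minimum SSQ.*** Assume randomized ETH, and fix an integer $K\ge2$. No randomized polynomial-time algorithm solves $\mathrm{REC}(K,\underline\rho_K)$, even when $\boldsymbol s^\diamond$ has nonnegative integer entries. For every fixed $\alpha\in(\underline\rho_K,1)$, this remains true if the inputs also satisfy $N\le\alpha m$.

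*Proof:* See Appendix D. ∎

Let $\rho_K^\star$ be the infimum of the values $\rho$ for which $\mathrm{REC}(K,\rho)$ is solvable in randomized polynomial time. Basis pursuit is a linear program, so under randomized ETH we have $\underline\rho_K\le\rho_K^\star\le\overline\rho_K$. In particular,

$$\tfrac1{18}\le\rho_2^\star\le3-2\sqrt2.\tag{2.4}$$

The ratio $\overline\rho_K/\underline\rho_K$ is below $3.1$ for $K=2$. For all $K$, it is at most $(15K-12)/(4K-3)<3.75$. The range of $\alpha$ cannot be extended below $\underline\rho_K$, because by (2.3) no matrix then meets the promise.

## III. Encoding a Formula as a Function Space

The construction has two parameters: the prime $q$, which depends only on $K$, and an arbitrarily large constant $w$. A formula of size $n$ will give an instance of size $q^{O(n/w)}$, up to a factor independent of $n$.

### A. Labelings

We first group the variables, as is customary in lower bounds for constraint satisfaction and homomorphism problems [16], [17].

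Take a 3-CNF formula with $n$ variables and clauses in total. Write each clause with exactly three literals, allowing repetitions. Split the variables into groups of size $w$, and do the same for the clauses. To fill the last groups, add variables forced to be false and repeat clauses. Let $I$ be the set of all groups, so that $|I|\le n/w+3$.

Each group has a *sort*, and each sort has an alphabet:

- Variable groups have sort $0$ and alphabet $\Gamma_0=\{0,1\}^w$.
- For a clause group $i$ and $1\le j\le3w$, let $F_j(i)$ be the variable group that contains the variable of its $j$th literal. The sort of $i$ records, for every $j$, the sign of that literal and the place of its variable within $F_j(i)$.
- For each of the $(2w)^{3w}$ possible clause sorts $k$, the alphabet $\Gamma_k$ consists of the tuples in $\Gamma_0^{3w}$ that satisfy all $w$ clauses when the $j$th literal is read from the $j$th component. For $\omega\in\Gamma_k$, let $F_j(\omega)\in\Gamma_0$ be that component.

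Let $\Gamma$ be the disjoint union of the alphabets. It depends only on $w$. A *valid labeling* is a sort-preserving map $x:I\to\Gamma$ such that

$$x(F_j(i))=F_j(x(i))\quad\text{for all clause groups }i\text{ and all }j.\tag{3.1}$$

Restriction to the variable groups is a bijection from valid labelings to satisfying assignments.

### B. The Function Space

Let $\mathcal A=\mathbb F^{\Gamma\sqcup I}$, with pointwise multiplication, and set

$$\mathcal Z=\mathcal A\times\mathcal A,\qquad R_1=q^{2|\Gamma|},\qquad R_2=q^{2|I|},\qquad M=|\mathcal Z|=R_1R_2.\tag{3.2}$$

A valid labeling $x$ defines the subalgebra and the subspace

$$A_x=\{a\in\mathcal A:a(i)=a(x(i))\text{ for all }i\in I\},\qquad L_x=A_x\times A_x.\tag{3.3}$$

We have $|L_x|=R_1$, and $x$ can be read from $L_x$.

Let $1_k\in\mathcal A$ indicate the groups and symbols of sort $k$. For $a\in\mathcal A$, extend $a\circ F_j$ by zero on sort $0$. Consider the maps $P:\mathcal Z\to\mathcal Z$ that send $(a,b)$ to

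$$(b,0),\qquad(0,a),\qquad(0,a^2),\qquad(0,1_k),\qquad(0,a\circ F_j),\tag{3.4}$$

for all $k$ and $j$. Each defines permutations $g_t(z)=z+tP(z)$, $t\in\mathbb F$, with $g_tg_{t'}=g_{t+t'}$. Let $\mathcal G$ be the group generated by all these permutations and by multiplication by nonzero scalars.

The reduction will try all possible values of the *counts* $n_\omega\in\{0,\dots,|I|\}$, $\omega\in\Gamma$. Given the counts, define

$$\Omega=\Big\{(a,b)\in\mathcal Z:\ |\{i\in I:a(i)=t\}|=\sum_{\omega\in\Gamma:\,a(\omega)=t}n_\omega\ \text{ for all }t\in\mathbb F\Big\}.\tag{3.5}$$

**Definition 2.** ***The space $\mathcal U$.*** Let $\mathcal U$ be the space of $\mathcal G$-invariant functions $h:\mathcal Z\to\mathbb R$ that vanish outside $\Omega$.

The indicators of the $\mathcal G$-orbits contained in $\Omega$ form a basis of $\mathcal U$. A graph search finds this basis in time polynomial in $M$.

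We analyze the construction under the following condition.

**(U)** There is exactly one valid labeling $x^\diamond$, and $n_\omega=|\{i:x^\diamond(i)=\omega\}|$ for all $\omega$.

Under (U), write $L^\diamond=L_{x^\diamond}$ and $h^\diamond=1_{L^\diamond}$. Since $x^\diamond$ preserves sorts and satisfies (3.1), every map in (3.4) sends $L^\diamond$ into itself. Also $L^\diamond\subseteq\Omega$. Hence $h^\diamond\in\mathcal U$.

## IV. An Uncertainty Principle With a Single Exception

For a function $h$ on $\mathcal Z$, define

$$\widehat h(\zeta)=\frac1{R_1}\sum_zh(z)e^{2\pi\mathrm i\langle z,\zeta\rangle/q},\qquad\|h\|_{(j)}^2=\frac1{R_j}\sum_z|h(z)|^2\quad(j=1,2).\tag{4.1}$$

We abbreviate $\|h\|_{(1)}$ to $\|h\|$. Parseval's identity reads $\|\widehat h\|_{(2)}=\|h\|$. The function $h^\diamond$ has norm one and transform $1_{(L^\diamond)^\perp}$.

If $h$ is real and invariant under nonzero scalars, so is $\widehat h$. In that case, the exponential in (4.1) can be replaced by the rational kernel

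$$\chi(z,\zeta)=\begin{cases}1,&\langle z,\zeta\rangle=0,\\-1/(q-1),&\text{otherwise.}\end{cases}\tag{4.2}$$

Concentration in both domains therefore requires many orthogonal pairs. The next lemma extracts a subspace from such pairs. It is a form of approximate duality [18], and its proof uses the large-spectrum and packing arguments of additive combinatorics [19]. Working with cones over a large field keeps the proof elementary and fixes the dimension of the subspace exactly.

**Lemma 2.** For $\Lambda\ge1$ and $0<\eta\le1$, there exist $c>0$ and $q_1$, depending only on $\Lambda$ and $\eta$, with the following property. Let $q\ge q_1$, and let $S,T\subseteq\mathcal Z$ be cones with $|S|\le\Lambda R_1$ and $|T|\le\Lambda R_2$. If $S\times T$ contains at least $\eta M$ orthogonal pairs, then some subspace $L$ satisfies

$$|L|=R_1,\qquad|S\cap L|\ge cR_1.\tag{4.3}$$

*Proof:* See Appendix B. ∎

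The constraints of Section III identify this subspace.

**Lemma 3.** For $\Lambda\ge1$ and $0<c\le1$, there exists $q_2$, depending only on $\Lambda$ and $c$, with the following property. Let $q\ge q_2$, and let $S\subseteq\Omega$ be $\mathcal G$-invariant with $|S|\le\Lambda R_1$. Every subspace $L$ satisfying (4.3) equals $L_x$ for a valid labeling $x$.

*Proof:* See Appendix B. ∎

**Theorem 2.** ***Uncertainty in $\mathcal U$.*** For every $\epsilon\in(0,1)$, there exists $q_0$, depending only on $\epsilon$, such that the following holds for $q\ge q_0$ under (U). Let $h\in\mathcal U$ be orthogonal to $h^\diamond$, and put

$$S=L^\diamond\cup\{z:|h(z)|>\epsilon\|h\|\},\qquad T=(L^\diamond)^\perp\cup\{\zeta:|\widehat h(\zeta)|>\epsilon\|h\|\}.\tag{4.4}$$

Then

$$\|h1_S\|_{(1)}^2+\|\widehat h1_T\|_{(2)}^2\le(1+2\epsilon)\|h\|^2.\tag{4.5}$$

*Proof:* See Appendix B. ∎

The two domains together carry energy $2\|h\|^2$. By (4.5), a fraction at least $1/2-\epsilon$ of it lies in small entries outside $L^\diamond$ and $(L^\diamond)^\perp$. It is essential that $q_0$ does not depend on $w$.

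## V. The Sensing Matrix and Its Minimum SSQ

We now apply a random linear functional that sends $h^\diamond$ to a sparse variable minus a known constant. Put

$$\lambda=\frac2{16K-15},\qquad\pi_j=\frac{\lambda}{2R_j}\quad(j=1,2).\tag{5.1}$$

For $z\in\mathcal Z$ and $j=1,2$, let $\xi_{j,z}$ be independent Bernoulli variables with mean $\pi_j$. For $h\in\mathcal U$, define

$$Y_h=\sum_z(\xi_{1,z}-\pi_1)h(z)+\sum_\zeta(\xi_{2,\zeta}-\pi_2)\widehat h(\zeta).\tag{5.2}$$

Independence and the Cauchy–Schwarz inequality give, respectively,

$$(1-1/q)\lambda\|h\|^2\le\mathrm E\,Y_h^2\le\lambda\|h\|^2,\qquad|Y_h|\le2M\|h\|.\tag{5.3}$$

Under (U),

$$X:=Y_{h^\diamond}+\lambda=\sum_{z\in L^\diamond}\xi_{1,z}+\sum_{\zeta\in(L^\diamond)^\perp}\xi_{2,\zeta}\tag{5.4}$$

is a nonnegative integer. It is nonzero with probability

$$p=1-(1-\pi_1)^{R_1}(1-\pi_2)^{R_2},\tag{5.5}$$

which can be computed without knowing $L^\diamond$.

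For $h$ orthogonal to $h^\diamond$, the small entries provided by Theorem 2 add up to a nearly Gaussian term independent of $X$. This imitates, for a worst-case formula, the model of a sparse vector planted in a random subspace [20]. The next lemma bounds the energy that survives removal of a fraction $Kp$ of the outcomes.

**Lemma 4.** Assume (U), and let $q$ be sufficiently large in terms of $K$ alone. For every $h\in\mathcal U$ with $\|h\|=1$, there exists $\tau\in[0,1]$ such that

$$\mathrm E\min(Y_h^2,\tau)-Kp\tau\ge1.005\,\underline\rho_K\lambda.\tag{5.6}$$

*Proof:* See Appendix C. ∎

Fix such a prime $q\ge1000$. We construct the instance in three steps.

**1. Sampling.** Draw $m=M^6$ independent copies of the family $(\xi_{j,z})$. Let $B:\mathcal U\to\mathbb R^m$ send $h$ to the $m$ resulting values of $Y_h$.

**2. Sensing matrix.** Use Gaussian elimination to compute a proper rational matrix $H$ with $\ker H=B\,\mathcal U$.

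**3. Measurements and sparsity level.** With $\boldsymbol 1$ denoting the all-ones vector, set

$$\boldsymbol y=\lambda H\boldsymbol 1,\qquad r=\lfloor(p+\delta)m\rfloor,\qquad\delta=\frac{\underline\rho_K\lambda}{1000K}.\tag{5.7}$$

These steps take time polynomial in $M$, with an exponent independent of $w$. The rational Bernoulli variables can be generated by rejection sampling with negligible failure probability.

**Theorem 3.** ***Properties of the Instance.*** Assume (U), and put $\boldsymbol s^\diamond=\lambda\boldsymbol 1+Bh^\diamond$. Then $\boldsymbol s^\diamond$ has nonnegative integer entries and $H\boldsymbol s^\diamond=\boldsymbol y$. With probability tending to one as $M\to\infty$:

(a) $\|\boldsymbol s^\diamond\|_{\ell_0}\le r$ and $\|\boldsymbol s^\diamond\|_{\ell_2}^2\le1.12\,\lambda m$;

(b) $\|Bh\|_{\ell_2}^2\ge0.998\,\lambda m\|h\|^2$ for all $h\in\mathcal U$;

(c) $\rho_{Kr,\min}(H)\ge\underline\rho_K$.

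*Proof:* See Appendix C. ∎

Parts (a) and (c) establish the promise in Definition 1. Part (b) lets us extract the satisfying assignment from any estimate obeying (2.1).

## VI. Concluding Remarks

Under randomized ETH, the SSQ condition for efficient reconstruction is separated from the condition for uniqueness by an explicit constant. At order $2r$, the value $1/2$ in [1] can be lowered to $3-2\sqrt2$, but no polynomial-time method succeeds at $1/18$. Any polynomial-time stability guarantee in the style of [1, Theorem 4] is subject to the same limit, since it covers noiseless sparse signals.

We have not determined the exact threshold, and we do not expect $1/18$ to be optimal. One loss occurs in Theorem 2, which controls only about half of the energy of a competing direction. Lemma 4 must allow the other half to be placed adversarially. The following questions remain:

- Can a worst-case reduction make almost all of that energy Gaussian?
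- Is $\mathrm{REC}(2,\rho)$ NP-hard for some constant $\rho>0$? Our reduction takes exponential time, with an arbitrarily small exponent, and so does not show this.

## Appendix A. Proof of Lemma 1

Let $\Pi$ be the orthogonal projector onto $\ker H$, and let $D_A$ be the projector onto the coordinates in $A$. By (1.1),

$$1-\rho_{k,\min}(H)=\max_{|A|=k}\|\Pi D_A\|_{\rm op}^2=\max_{|A|=k}\|D_A\Pi\|_{\rm op}^2.$$

This gives the equality in (2.3). The matrix $I_m-\Pi$ has trace $N$, so some diagonal entry is at most $N/m$. This gives the inequality.

For (b), write $\rho=\rho_{Kr,\min}(H)$. The matrix $\sqrt{2/(1+\rho)}\,(HH^T)^{-1/2}H$ has the same null space as $H$. Its restricted isometry constant of order $Kr$ is at most $(1-\rho)/(1+\rho)$. By [4], for $K\ge4/3$, basis pursuit recovers all $r$-sparse vectors if that constant is below $\sqrt{1-1/K}$. The inequality $(1-\rho)/(1+\rho)<\sqrt{1-1/K}$ is equivalent to $\rho>\overline\rho_K$. ∎

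## Appendix B. Proofs of Lemma 2, Lemma 3 and Theorem 2

*Proof of Lemma 2:* Put

$$\beta=\frac{\eta^2}{4\Lambda^3},\qquad c=\frac{\beta^3}{4\Lambda},\qquad T_z=\{\zeta\in T:\langle z,\zeta\rangle=0\},\qquad E=\{z\in\mathcal Z:|T_z|\ge\beta R_2\}.$$

Below, $q$ is large in terms of $\Lambda$ and $\eta$ only. Since $T$ is a cone, every $z\in E$ satisfies

$$\sum_{\zeta\in T}e^{2\pi\mathrm i\langle z,\zeta\rangle/q}=|T_z|-\frac{|T|-|T_z|}{q-1}\ge\frac{\beta R_2}2.$$

Over all $z\in\mathcal Z$, the squares of these sums add up to $M|T|\le\Lambda R_1R_2^2$. Hence

$$|E|\le4\Lambda R_1/\beta^2.\tag{B.1}$$

Next, the Cauchy–Schwarz inequality gives

$$\sum_{z,z'\in S}|T_z\cap T_{z'}|=\sum_{\zeta\in T}|\{z\in S:\langle z,\zeta\rangle=0\}|^2\ge\frac{\eta^2R_1^2R_2}\Lambda.$$

Pairs with $|T_z\cap T_{z'}|<2\beta R_2$ contribute at most half of this lower bound. Every other pair contributes at most $\Lambda R_2$. So at least $2\beta R_1^2$ pairs in $S\times S$ satisfy

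$$|T_{z+z'}|\ge|T_z\cap T_{z'}|\ge2\beta R_2.\tag{B.2}$$

A linear functional takes all nonzero values equally often on a cone. Thus, if $\langle z,\zeta\rangle\ne0$, at most $|S|/(q-1)$ points $z'\in S$ have $\langle z+z',\zeta\rangle=0$. Therefore

$$\sum_{z,z'\in S}|T_{z+z'}\setminus T_z|\le\frac{\Lambda^3R_1^2R_2}{q-1}.$$

For large $q$, all but at most $\beta R_1^2$ pairs consequently satisfy

$$|T_{z+z'}\setminus T_z|\le\beta R_2/4.\tag{B.3}$$

At least $\beta R_1^2$ pairs satisfy both (B.2) and (B.3), and their sums lie in $E$. By (B.1), some $z_0$ is the sum of at least $cR_1$ of these pairs. Define

$$C=\{z\in\mathcal Z:|T_{z_0}\setminus T_z|\le\beta R_2/4\}.$$

Then $C$ is a cone containing zero, $|C\cap S|\ge cR_1$, and $|T_{z_0}|\ge2\beta R_2$. A sum of four elements of $C$ is orthogonal to all but at most $\beta R_2$ points of $T_{z_0}$. Hence $4C\subseteq E$, and $|4C|<q|C|$ for large $q$.

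Suppose that $z\in3C\setminus2C$. Since $C-C=2C$ is a cone, the $q$ translates $tz+C$, $t\in\mathbb F$, are disjoint. They all lie in $4C$, a contradiction. Thus $3C=2C$, so $4C=2C$, and $L=2C$ is a subspace containing $C$.

The ratio $|L|/R_1$ is an integer power of $q$ lying in $[c,4\Lambda/\beta^2]$. For large $q$, it equals one. ∎

*Proof of Lemma 3:* Put $d=\lceil(\Lambda+1)/c\rceil$, and assume $q>d^2$. We first show that every map $P$ in (3.4) sends $L$ into $L$.

Otherwise, some linear functional $\ell$ vanishes on $L$ while $\ell\circ P$ does not. The polynomial $\ell\circ P$ has degree at most two. By the Schwartz–Zippel lemma, at most $2R_1/q$ points $z\in L$ have $P(z)\in L$. For $z\in L$ and $t\ne0$, the conditions $g_t(z)\in L$ and $P(z)\in L$ are equivalent. Hence

$$|g_tL\cap g_{t'}L|\le2R_1/q\qquad(t\ne t').$$

Each set $g_t(S\cap L)$ lies in $S$ and has at least $cR_1$ points. Taking $d$ different values of $t$ gives

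$$|S|\ge dcR_1-d^2R_1/q>\Lambda R_1,$$

a contradiction.

Closure under the first two maps in (3.4) gives $L=A\times A$, where $A=\{a:(a,0)\in L\}$ has dimension $|\Gamma|$. By the third map, $A$ is closed under squares. It is then closed under products because $q$ is odd. By the fourth family of maps, $A$ contains every $1_k$, and hence the constants.

Partition $\Gamma\sqcup I$ into blocks of points that $A$ does not separate. The indicator of a block is a product of affine functions of elements of $A$, so it lies in $A$. Thus $A$ consists of all functions constant on the blocks. There are $|\Gamma|$ blocks, and each lies within one sort.

Suppose that a block $Q$ does not meet $\Gamma$. Partition $L$ into lines with direction $(1_Q,0)$. Along such a line, the right-hand sides in (3.5) are constant, whereas the histograms on the left are all different. So each line meets $\Omega$ at most once. This gives $|S\cap L|\le R_1/q<cR_1$, a contradiction.

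Every block therefore contains exactly one symbol. Let $x(i)$ be the symbol in the block of $i$. Then $x$ preserves sorts and $A=A_x$. For a clause group $i$, closure under the last family in (3.4) gives $a(F_j(i))=a(F_j(x(i)))$ for all $a\in A$. Hence $F_j(i)$ lies in the block of $F_j(x(i))$, which is (3.1). ∎

*Proof of Theorem 2:* Normalize $\|h\|=1$, and set $\Lambda=1+\epsilon^{-2}$ and $\eta=\epsilon^2/8$. The sets in (4.4) are cones, with $|S|\le\Lambda R_1$ and $|T|\le\Lambda R_2$. The set $S_0=S\setminus L^\diamond$ is $\mathcal G$-invariant and contained in $\Omega$.

If $S_0\times T$ had at least $\eta M$ orthogonal pairs, Lemmas 2 and 3 would give a valid labeling $x$ with $S_0\cap L_x\ne\emptyset$. This is impossible under (U). So, for $u_0=h1_{S_0}$, equation (4.2) and the Cauchy–Schwarz inequality yield

$$\|\widehat u_01_T\|_{(2)}^2\le\frac{\|u_0\|^2}M\sum_{(z,\zeta)\in S_0\times T}\chi(z,\zeta)^2\le\eta+\frac{\Lambda^2}{(q-1)^2}.\tag{B.4}$$

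Now consider $u_1=h1_{L^\diamond}$. Its transform is constant on each coset of $(L^\diamond)^\perp$, and each coset has $R_2$ points. The transform vanishes on $(L^\diamond)^\perp$ because $h\perp h^\diamond$. By scalar invariance, each of its nonzero values occurs on at least $q-1$ cosets. Parseval's identity then gives $|\widehat u_1|^2\le1/(q-1)$ everywhere, so

$$\|\widehat u_11_T\|_{(2)}^2\le\Lambda/(q-1).\tag{B.5}$$

For large $q$, both bounds are at most $\epsilon^2/4$. Thus $u=h1_S=u_0+u_1$ satisfies $\|\widehat u1_T\|_{(2)}\le\epsilon$.

Define $v$ by $\widehat v=\widehat h1_T$. In the inner product $(\cdot,\cdot)$ associated with $\|\cdot\|$, we have $(h,u)=\|u\|^2$, $(h,v)=\|v\|^2$, and $|(u,v)|\le\epsilon$. Hence

$$0\le\|h-u-v\|^2\le1-\|u\|^2-\|v\|^2+2\epsilon,$$

which is (4.5). ∎

## Appendix C. Proofs of Lemma 4 and Theorem 3

*Proof of Lemma 4:* Since $R_1,R_2\ge q$, we have $p\to1-e^{-\lambda}$ as $q\to\infty$, uniformly in $w$ and in the formula. Also

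$$e^{-\lambda}>\frac{1-\lambda/2}{1+\lambda/2}=\frac{8K-8}{8K-7}.$$

For large $q$, therefore,

$$p\le\frac1{8K-7},\qquad Kp\le\frac29,\qquad(K-1)p\le\frac{1-p}8.\tag{C.1}$$

Write $h=-(\mu/\lambda)h^\diamond+h'$ with $h'\perp h^\diamond$. Replacing $h$ by $-h$ if necessary, assume $\mu\ge0$. Put $W=Y_{h'}$ and $\sigma^2=\lambda\|h'\|^2/2$. Then

$$Y_h=\mu(1-X/\lambda)+W,\qquad\mu^2/\lambda+2\sigma^2=\lambda.\tag{C.2}$$

The sum of $h'$ over $L^\diamond$ is zero. By Parseval's identity, so is the sum of $\widehat{h'}$ over $(L^\diamond)^\perp$. Conditioning on $X=0$ sets the Bernoulli variables in (5.4) to zero and leaves the others unchanged. Together with (5.3), this gives

$$\mathrm E[W1_{X=0}]=0,\qquad\mathrm E\,W^2\le2\sigma^2.\tag{C.3}$$

*The Gaussian term.* Apply Theorem 2 to $h'$ with $\epsilon=\lambda/10^4$, and assume $q\ge1/\epsilon$. Let $G$ be the part of the sum $Y_{h'}$ indexed by $z\notin S$ and $\zeta\notin T$. Then $G$ is independent of the pair $(X,W-G)$. Its summands are independent, centered, and bounded by $\epsilon\sigma\sqrt{2/\lambda}$. By (4.5),

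$$\operatorname{Var}G\ge(1-1/q)(1-2\epsilon)\sigma^2\ge(1-3\epsilon)\sigma^2.$$

The Berry–Esseen inequality [21] bounds the Kolmogorov distance between such a sum and the matching normal law by the sum of third absolute moments divided by $(\operatorname{Var}G)^{3/2}$. If $\sigma>0$, this bound is at most $2\epsilon/\sqrt\lambda$.

Let $G_0$ be standard normal. Among intervals of a given length, the centered one has the largest normal probability. So, for all real $u$ and all $b\ge0$,

$$\Pr(|G-u|>b)\ge\Pr\big(\sqrt{1-3\epsilon}\,\sigma|G_0|>b\big)-4\epsilon/\sqrt\lambda.\tag{C.4}$$

With $\Phi$ and $\phi$ denoting the normal distribution function and density, put

$$\psi(t)=\mathrm E\min(G_0^2,t^2)=2\Phi(t)-1-2t\phi(t)+2t^2(1-\Phi(t)).$$

This formula gives $\psi(1.2)>0.635$ and $\psi(1.5)>0.778$. Integrate (C.4) with respect to $b^2$ over $[0,t^2\sigma^2]$, where $t\le1.5$. The result is

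$$\mathrm E\min((G-u)^2,t^2\sigma^2)\ge\big(\psi(t)-12\epsilon/\sqrt\lambda\big)\sigma^2\ge(\psi(t)-0.001)\sigma^2.$$

Conditioning on $(X,W-G)$, we obtain for every function $u(X)$

$$\mathrm E\big[\min\big((W-u(X))^2,\,1.44\sigma^2\big)\,\big|\,X\big]\ge0.634\,\sigma^2,\tag{C.5a}$$

$$\mathrm E\big[\min\big((W-u(X))^2,\,2.25\sigma^2\big)\,\big|\,X\big]\ge0.777\,\sigma^2.\tag{C.5b}$$

Both inequalities also hold when $\sigma=0$.

*Case 1: $\mu^2\le\frac38\sigma^2$.* Take $\tau=1.44\sigma^2$, which is at most one. By (C.1), (C.2), and (C.5a), the left side of (5.6) is at least

$$\big(0.634-\tfrac29\cdot1.44\big)\sigma^2=0.314\,\sigma^2.$$

On the other hand, $\underline\rho_K/\lambda\le8/15$ and $\underline\rho_K\le1/18$. Hence (C.2) gives

$$1.005\,\underline\rho_K\lambda\le1.005\big(\tfrac38\cdot\tfrac8{15}+\tfrac19\big)\sigma^2\le0.313\,\sigma^2.$$

*Case 2: $\mu^2>\frac38\sigma^2$.* Take $\tau=\frac{49}{24}\mu^2+2.7\sigma^2$. By (C.2), $\tau\le1.35\lambda\le1$. Consider

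$$\Psi=\min(Y_h^2,\tau)+\tfrac15W^2-\mu W1_{X=0}.$$

When $X\ge1$, we have $Y_h=W-b$ with $b\ge\mu(1/\lambda-1)\ge7.5\mu$. Then

$$Y_h^2+\tfrac15W^2\ge\tfrac16b^2\ge9.375\,\mu^2\ge\big(\tfrac{49}{24}+7.2\big)\mu^2\ge\tau,$$

so $\Psi\ge\tau$.

When $X=0$, we have $Y_h=\mu+W$. Completing squares gives

$$Y_h^2+\tfrac15W^2-\mu W=\tfrac{19}{24}\mu^2+\tfrac65\big(W+\tfrac5{12}\mu\big)^2,$$

$$\tau+\tfrac15W^2-\mu W\ge\tau-\tfrac54\mu^2=\tfrac{19}{24}\mu^2+\tfrac65\cdot2.25\sigma^2.$$

Thus (C.5b) implies

$$\mathrm E\,\Psi\ge(1-p)\big(\tfrac{19}{24}\mu^2+\tfrac65\cdot0.777\,\sigma^2\big)+p\tau.$$

By (C.3), $\mathrm E\min(Y_h^2,\tau)\ge\mathrm E\,\Psi-\frac25\sigma^2$. Subtracting $Kp\tau$ and using the last inequality in (C.1), we get

$$\mathrm E\min(Y_h^2,\tau)-Kp\tau\ge(1-p)\big(\tfrac{103}{192}\mu^2+0.5949\,\sigma^2\big)-0.4\,\sigma^2.\tag{C.6}$$

Since $1-p\ge8/9$, the coefficient of $\sigma^2$ is at least $0.128$, which exceeds $1.005\cdot2\underline\rho_K$. For the other coefficient, put $j=K-1\ge1$. Then

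$$(1-p)\lambda\ge\frac{16j}{(8j+1)(16j+1)}\ge\frac1{8j+25/16},$$

and consequently

$$\tfrac{103}{192}(1-p)\lambda\ge\frac{103}{1536j+300}=\frac{1545j+309}{1536j+300}\,\underline\rho_K\ge1.005\,\underline\rho_K.$$

The right side of (C.6) is therefore at least $1.005\,\underline\rho_K(\mu^2/\lambda+2\sigma^2)$. By (C.2), this proves (5.6). ∎

*Proof of Theorem 3:* The entries of $\boldsymbol s^\diamond$ are independent copies of $X$. Since $Bh^\diamond\in\ker H$, we have $H\boldsymbol s^\diamond=\boldsymbol y$.

We have $X\le2M$ and $\mathrm E X^2\le\lambda+\lambda^2$. By Hoeffding's inequality, with probability tending to one,

$$\|\boldsymbol s^\diamond\|_{\ell_0}\le(p+\delta)m,\qquad\|\boldsymbol s^\diamond\|_{\ell_2}^2\le(\lambda+\lambda^2+\delta)m.$$

Since $\lambda\le2/17$ and $\delta\le\lambda/1000$, this gives (a).

We next show that, with probability tending to one,

$$\Big|\frac1m\sum_{i=1}^m\min\big((Bh)_i^2,\tau\big)-\mathrm E\min(Y_h^2,\tau)\Big|\le\delta\tag{C.7}$$

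for all unit $h\in\mathcal U$ and all $\tau\in[0,4M^2]$.

By (5.3), the summands lie in $[0,4M^2]$. They are $8M^2$-Lipschitz in $h$ and $1$-Lipschitz in $\tau$. Since $\dim\mathcal U\le M$, the pairs $(h,\tau)$ have a net with mesh $M^{-3}$ in each argument and at most $5M^5(3M^3)^M$ points. At each net point, Hoeffding's inequality bounds the probability of a deviation above $\delta/2$ by $2\exp(-\delta^2M^2/32)$. A union bound and the Lipschitz estimates give (C.7).

At $\tau=4M^2$ the truncation has no effect. So (C.7), (5.3), and $q\ge1000$ yield, for every unit $h$,

$$0.998\,\lambda m\le\|Bh\|_{\ell_2}^2\le1.001\,\lambda m.\tag{C.8}$$

This proves (b).

Finally, let $\boldsymbol v=Bh$ with $\|h\|=1$, and take $\tau\le1$ from Lemma 4. Then

$$\begin{aligned}\|\boldsymbol v-\mathcal T_{Kr}(\boldsymbol v)\|_{\ell_2}^2&\ge\sum_i\min(v_i^2,\tau)-Kr\tau\\&\ge m\big(1.005\,\underline\rho_K\lambda-(K+1)\delta\big)\\&\ge1.003\,\underline\rho_K\lambda m\ \ge\ \underline\rho_K\|\boldsymbol v\|_{\ell_2}^2.\end{aligned}$$

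The second inequality uses (C.7), (5.6), and (5.7), and the last uses (C.8). Lemma 1(a) now gives (c). ∎

## Appendix D. Proof of Theorem 1

We use two published results.

- *Sparsification* [13]. For every $\epsilon>0$, a 3-CNF formula on $\nu$ variables can be rewritten, in time $2^{\epsilon\nu}\operatorname{poly}(\nu)$, as an equivalent disjunction of at most $2^{\epsilon\nu}$ 3-CNF formulas on the same variables, each with $O_\epsilon(\nu)$ clauses.
- *Isolation* [14]. Suppose that 3-SAT, with the promise of at most one satisfying assignment, has a randomized algorithm running in time $O(2^{\epsilon\nu})$ for every $\epsilon>0$. Then so does 3-SAT.

Sparsification preserves the promise of at most one satisfying assignment. To contradict randomized ETH, it therefore suffices to solve the promise problem in time $O(2^{\epsilon n})$ for every $\epsilon>0$, where $n$ counts both variables and clauses.

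Suppose that a polynomial-time algorithm solves $\mathrm{REC}(K,\underline\rho_K)$ on nonnegative integer signals. Fix $w$. For each of the $(|I|+1)^{|\Gamma|}$ choices of the counts, do the following.

1. Construct $(H,\boldsymbol y,r)$ as in Section V. Run the algorithm up to its time bound, and call its output $\widehat{\boldsymbol s}$.
2. Compute a minimizer $\widetilde h\in\mathcal U$ of $\|B\widetilde h-(\widehat{\boldsymbol s}-\lambda\boldsymbol 1)\|_{\ell_2}$.
3. Let $Q=\{z:|\widetilde h(z)|\ge0.01\}$. If $|Q|\le4\cdot10^4R_1$, examine the span of every subset of $Q$. Accept if one of these spans equals $L_x$ for a valid labeling $x$.

The test in Step 3 is efficient, because a subspace determines its only candidate $x$ through (3.3). An unsatisfiable formula is never accepted.

Suppose that the formula has exactly one satisfying assignment, and consider the correct counts. For large $n$, with probability at least $0.6$, the conclusions of Theorem 3 hold and $\widehat{\boldsymbol s}$ satisfies (2.1).

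The vector $B(\widetilde h-h^\diamond)$ is the orthogonal projection of $\widehat{\boldsymbol s}-\boldsymbol s^\diamond$ onto $B\,\mathcal U$. By Theorem 3(a) and (b),

$$\|\widetilde h-h^\diamond\|^2\le\frac{0.81\cdot1.12}{0.998}<0.91.$$

Hence $\|\widetilde h\|\le2$ and $|Q|\le4\cdot10^4R_1$. Each point of $L^\diamond\setminus Q$ contributes at least $0.99^2/R_1$ to $\|\widetilde h-h^\diamond\|^2$, so

$$|Q\cap L^\diamond|\ge\big(1-0.91/0.99^2\big)R_1>R_1/q.$$

A proper subspace of $L^\diamond$ has at most $R_1/q$ points. Thus $Q\cap L^\diamond$ spans $L^\diamond$, and Step 3 accepts. Repetition increases the success probability.

The quantities $|\Gamma|$ and $R_1$, and the number of subsets examined in Step 3, are bounded in terms of $w$ and $K$. Also $M=O_{w,K}(q^{2n/w})$. The total running time is therefore

$$O_{w,K}\big(n^{|\Gamma|}\,q^{C_0n/w}\big),$$

where neither $C_0$ nor $q$ depends on $w$. Choosing $w$ large makes this $O(2^{\epsilon n})$ for any prescribed $\epsilon>0$. This contradicts randomized ETH.

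*The measurement rate.* Choose $\alpha'$ and $\theta>0$ with $\underline\rho_K+3\theta<\alpha'<\alpha$. For a large integer constant $C_1$, put $m'=C_1m$ and $N'=\lceil\alpha'm'\rceil$. Let $H'$ be an $N'\times m'$ standard Gaussian matrix, and let $\Pi'$ project onto its row space.

For a fixed unit vector $\boldsymbol s$, concentration of random projections [22] gives

$$\Pr\big(|\boldsymbol s^T\Pi'\boldsymbol s-N'/m'|>\theta\big)\le2e^{-c_1m'},$$

where $c_1>0$ depends only on $\alpha'$ and $\theta$. Take a $1/4$-net of the unit sphere on each support of size $Kr$. Since $Kr\le m$, these nets have at most $(9eC_1)^m$ points in total. The operator norm of a symmetric matrix is at most twice the largest magnitude of its quadratic form on such a net. For large $C_1$, it follows that $\rho_{Kr,\min}(H')\ge\alpha'-2\theta$ with probability tending to one.

Because $\alpha'<1$, the smallest singular value of $H'$ is of order $\sqrt{m'}$ with probability tending to one. Generating its entries to $O(\log m')$ bits therefore changes $\Pi'$ by $o(1)$ in operator norm. So we may take $H'$ rational with $\rho_{Kr,\min}(H')\ge\underline\rho_K$.

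Replace $H$ by the block diagonal matrix with blocks $H$ and $H'$, and pad $\boldsymbol y$ and $\boldsymbol s^\diamond$ with zeros. The row-space projector is block diagonal, so the promise still holds. For large $C_1$, the new measurement rate $(N+N')/(m+m')$ is at most $\alpha$. The first $m$ entries of any estimate satisfying (2.1) satisfy (2.1) for the original instance. The preceding reduction then applies unchanged. ∎

## References

[1] K. Qiu and A. Dogandžić, "ECME thresholding methods for sparse signal reconstruction," arXiv:1004.4880, 2010.

[2] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[3] R. Hesse, D. R. Luke, and P. Neumann, "Alternating projections and Douglas-Rachford for sparse affine feasibility," *IEEE Trans. Signal Processing*, vol. 62, 2014.

[4] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

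[5] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," in *Proc. COLT*, 2015.

[6] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," in *Proc. COLT*, 2014.

[7] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Sparse linear regression and lattice problems," arXiv:2402.14645, 2024.

[8] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[9] J. Weed, "Approximately certifying the restricted isometry property is hard," *IEEE Trans. Inform. Theory*, vol. 64, 2018.

[10] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren, "Inapproximability of finding sparse vectors in codes, subspaces, and lattices," arXiv:2410.02636.

[11] V. Bhattiprolu, "Inapproximability of $\ell_1\to\ell_2$ subspace distortion," arXiv:2611.22531, 2026.

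[12] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[13] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[14] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi, "The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[15] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, 2009.

[16] P. Traxler, "The time complexity of constraint satisfaction," in *Proc. IWPEC*, 2008.

[17] M. Cygan *et al.*, "Tight lower bounds on graph embedding problems," *J. ACM*, vol. 64, 2017.

[18] E. Ben-Sasson, S. Lovett, and N. Ron-Zewi, "An additive combinatorics approach relating rank to communication complexity," *J. ACM*, vol. 61, 2014.

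[19] T. Tao and V. H. Vu, *Additive Combinatorics*. Cambridge Univ. Press, 2006.

[20] L. Demanet and P. Hand, "Scaling law for recovering the sparsest element in a subspace," *Information and Inference*, vol. 3, 2014.

[21] I. G. Shevtsova, "An improvement of convergence rate estimates in the Lyapunov theorem," *Doklady Mathematics*, vol. 82, 2010.

[22] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Struct. Algorithms*, vol. 22, 2003.
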